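# A SHORT PROOF OF THE SCALING THEOREM AND THE ERROR BOUNDS FOR $GSDD_1^+$ MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geng, Sun, Wang and Zhao showed that an explicit diagonal scaling makes every $GSDD_1^+$ matrix strictly diagonally dominant. From this they obtained an infinity norm bound for the inverse and, for real matrices with positive diagonal entries, an error bound for linear complementarity problems. A short self-contained proof of these three results is given, on the whole range of the scaling parameter. It needs no estimate of the weights that define the class: the scaling theorem uses only that they are nonnegative.

*Mathematics subject classification* (2020): 15B48, 15A60, 90C33.

*Keywords and phrases:* H-matrices, $GSDD_1^+$ matrices, scaling matrices, infinity norm bound, linear complementarity problems.

## 1. Introduction

Let $n\geqslant 2$ and $N=\{1,\dots,n\}$. For $M=(m_{ij})\in\mathbb C^{n\times n}$, put

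$$r_i(M)=\sum_{t\ne i}|m_{it}|,\qquad N_2=\{i\in N: |m_{ii}|>r_i(M)\},\qquad N_1=N\setminus N_2 .$$

We call $M$ strictly diagonally dominant (SDD) when $N_2=N$. The comparison matrix $\mu(M)$ has diagonal entries $|m_{ii}|$ and off-diagonal entries $-|m_{ij}|$. The H-matrices are exactly the matrices $M$ for which $MD$ is SDD for some positive diagonal matrix $D$ [1]. Vector inequalities are meant componentwise.

An explicit $D$ leads to bounds for $\|M^{-1}\|_\infty$ and for the error in linear complementarity problems (LCPs). This is one reason for the study of subclasses of H-matrices such as $S$-SDD matrices [3, 5], $SDD_1$ matrices [11] and $GSDD_1$ matrices [4]. Geng, Sun, Wang and Zhao [7] recently introduced the following class.

**DEFINITION 1.** [7] Let $M\in\mathbb C^{n\times n}$ have $N_1\neq\emptyset$ and $N_2\ne\emptyset$, and set

$$k=\max_{i\in N_2}\frac{\sum_{t\in N_1}|m_{it}|}{|m_{ii}|-\sum_{t\in N_2\setminus\{i\}}|m_{it}|},\qquad R_i(M)=k\sum_{t\in N_2\setminus\{i\}}|m_{it}|+\sum_{t\in N_1}|m_{it}|\quad (i\in N_2).$$

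Then $M$ is a $GSDD_1^+$ matrix if, for all $i\in N_2$ and $j\in N_1$,

$$\Big(R_i(M)-\sum_{t\in N_2\setminus\{i\}}|m_{it}|\frac{R_t(M)}{|m_{tt}|}\Big)\Big(|m_{jj}|-\sum_{t\in N_1\setminus\{j\}}|m_{jt}|\Big)>\sum_{t\in N_1}|m_{it}|\sum_{t\in N_2}|m_{jt}|\frac{R_t(M)}{|m_{tt}|}. \tag{1}$$

The conventions here are those used in [7]. There $N_2\neq\emptyset$ is needed to define $k$, Remark 1 excludes $N_1=\emptyset$, and the scaling matrix is defined only when $N_1\cup N_2=N$.

The main theorem of [7], its Theorem 3, gives a scaling matrix for this class. Its proof first establishes $0<R_i(M)/|m_{ii}|\leqslant k<1$, then bounds a further parameter $p$ by $1$, and then checks the rows of $MD$ in two cases. The row calculations are repeated for the inverse bound and the LCP bound [7, Theorems 6 and 9], which also invoke theorems of Varah [12] and of García-Esnaola and Peña [6].

The proof below dispenses with these estimates and with both outside theorems. One look at the row with the largest weight $R_i(M)/|m_{ii}|$ fixes the signs of the factors in (1), whatever the nonnegative weights are. The row calculations are then replaced by a single linear identity, and both bounds follow from that identity and one elementary inequality.

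Several ideas come from earlier work. Choosing a scaling parameter between two families of ratios, and passing a sign from one factor of a product inequality to the other, belong to the theory of $S$-SDD matrices of Gao and Wang [5] and Cvetković, Kostić and Varga [3]. The closest general framework is that of Kolotilina [8, 9, 10], who treats $GSDD_1$ matrices and their relatives through the larger classes of $SD$-SDD and Schur SDD matrices. In that spirit, one could obtain the H-matrix property by rescaling $M$ and quoting the $S$-SDD theorem. That route requires the weights and the first factor in (1) to be proved positive beforehand, and it produces a different scaling matrix from the one in [7]. Our contribution is the shorter argument; the three theorems are due to [7].

Section 2 proves the scaling theorem. Sections 3 and 4 deduce the inverse bound and the LCP bound.

## 2. Scaling matrices for $GSDD_1^+$ matrices

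Let $e^{(1)}$ and $e^{(2)}$ be the indicator vectors of $N_1$ and $N_2$. Define the weight vector $u$ by $u_t=R_t(M)/|m_{tt}|$ on $N_2$ and $u_t=0$ on $N_1$. The denominators in the definition of $k$ are positive, so $u\geqslant0$. Put

$$\alpha=\mu(M)u,\qquad \beta=\mu(M)e^{(1)},\qquad \gamma=\mu(M)e^{(2)}.$$

From now on, $i$ denotes an index in $N_2$ and $j$ an index in $N_1$. The components of these vectors are

$$\begin{aligned}
\alpha_i&=|m_{ii}|u_i-\sum_{t\in N_2\setminus\{i\}}|m_{it}|u_t, &\qquad \alpha_j&=-\sum_{t\in N_2}|m_{jt}|u_t,\\
\beta_i&=-\sum_{t\in N_1}|m_{it}|, & \beta_j&=|m_{jj}|-\sum_{t\in N_1\setminus\{j\}}|m_{jt}|,\\
\gamma_i&=|m_{ii}|-\sum_{t\in N_2\setminus\{i\}}|m_{it}|, & \gamma_j&=-\sum_{t\in N_2}|m_{jt}|.
\end{aligned}$$

Since $\alpha_j\leqslant0$ and $\beta_i\leqslant0$, condition (1) reads

$$\alpha_i\beta_j>\alpha_j\beta_i\geqslant 0\qquad\text{for all } i\in N_2,\ j\in N_1. \tag{2}$$

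In this notation the quantity $Q_i(M)$ of [7] is $-\beta_i/\alpha_i$, and [7, Theorem 3] is the following statement, with the same $p$ and the same range of $\varepsilon$.

**THEOREM 1.** *Let $M\in\mathbb C^{n\times n}$ be a $GSDD_1^+$ matrix. Then*

$$p=\max_{i\in N_2}\frac{-\beta_i}{\alpha_i},\qquad \varepsilon_0=\min_{j\in N_1}\frac{\beta_j+p\alpha_j}{-\gamma_j}$$

*are well defined, and $\varepsilon_0>0$. For every $\varepsilon\in(0,\varepsilon_0)$, the matrix $D=\operatorname{diag}(d_1,\dots,d_n)$ with*

$$d_t=\begin{cases}\dfrac{pR_t(M)}{|m_{tt}|}+\varepsilon,& t\in N_2,\\[2mm] 1,& t\in N_1,\end{cases}$$

*has positive diagonal entries, and $MD$ is SDD. In particular, $M$ is an H-matrix.*

*Proof.* Choose $s\in N_2$ with $u_s$ largest. Then

$$\alpha_s\geqslant u_s\big(|m_{ss}|-r_s(M)\big)\geqslant0 .$$

Hence (2) with $i=s$ gives $\beta_j>0$ for every $j$, and then (2) gives $\alpha_i>0$ for every $i$. Since $\beta_t+\gamma_t=|m_{tt}|-r_t(M)$, we also have $\gamma_i>-\beta_i\geqslant0$ and $\gamma_j\leqslant-\beta_j<0$. So $p$ and $\varepsilon_0$ are well defined, and $p\geqslant0$.

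Let $p=-\beta_h/\alpha_h$ with $h\in N_2$. By the maximality of $p$ and by (2), respectively,

$$\beta_i+p\alpha_i\geqslant0,\qquad \beta_j+p\alpha_j=\frac{\alpha_h\beta_j-\alpha_j\beta_h}{\alpha_h}>0 .$$

Thus $\varepsilon_0>0$. The vector $d=e^{(1)}+pu+\varepsilon e^{(2)}$ is positive, and

$$w:=\mu(M)d=(\beta+p\alpha)+\varepsilon\gamma \tag{3}$$

is positive on $N_2$ because $\varepsilon>0$, and on $N_1$ because $\varepsilon<\varepsilon_0$. As $w_t=|(MD)_{tt}|-r_t(MD)$, the matrix $MD$ is SDD. □

**REMARK 1.** The proof never uses the formulas for $k$ and $R_i(M)$. Theorem 1 therefore remains true if the $R_i(M)$ are replaced throughout by any nonnegative numbers satisfying (1), with $N_1$ and $N_2$ still nonempty. The choice $r_i(M)$ covers the $GSDD_1$ matrices of [4] with $N_1,N_2\neq\emptyset$. The choice $|m_{ii}|$ covers the $S$-SDD matrices with $S=N_2$.

**EXAMPLE 1.** For the matrix

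$$M=\begin{pmatrix}8&-5&2&-3\\-3&9&-6&2\\-4&2&9&0\\3&-1&2&10\end{pmatrix}$$

of [7, Example 1], we have $N_1=\{1,2\}$, $N_2=\{3,4\}$, $u=(0,0,\tfrac23,\tfrac8{15})^T$ and

$$\alpha=\big(-\tfrac{44}{15},-\tfrac{76}{15},6,4\big)^T,\qquad \beta=(3,6,-6,-4)^T,\qquad \gamma=(-5,-8,9,8)^T.$$

Condition (2) holds, $p=1$, and (3) gives $w=\big(\tfrac1{15}-5\varepsilon,\ \tfrac{14}{15}-8\varepsilon,\ 9\varepsilon,\ 8\varepsilon\big)^T$. So $MD$ is SDD for $0<\varepsilon<\varepsilon_0=\tfrac1{75}$.

## 3. Infinity norm bound for the inverse

The next lemma is Varga's weighted form [13] of Varah's bound [12]. We include its proof.

**LEMMA 1.** *Let $B=(b_{st})\in\mathbb C^{n\times n}$, let $d$ be a positive vector, and suppose that every component of $\mu(B)d$ is at least $\theta>0$. Then $B$ is nonsingular and $\|B^{-1}\|_\infty\leqslant\|d\|_\infty/\theta$.*

*Proof.* Given $v\in\mathbb C^n$, let $\rho=\max_t|v_t|/d_t$ be attained at $t=s$. Then

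$$\|Bv\|_\infty\geqslant|b_{ss}||v_s|-\sum_{t\neq s}|b_{st}||v_t|\geqslant\rho\,(\mu(B)d)_s\geqslant\rho\theta\geqslant\frac{\theta\,\|v\|_\infty}{\|d\|_\infty}.\qquad\square$$

The numbers $G_j$ and $Y_i$ of [7, (12) and (13)] are the components of the vector $w$ in (3):

$$G_j=\beta_j+p\alpha_j+\varepsilon\gamma_j\quad(j\in N_1),\qquad Y_i=\beta_i+p\alpha_i+\varepsilon\gamma_i\quad(i\in N_2).$$

The following is therefore [7, Theorem 6].

**THEOREM 2.** *Let $M\in\mathbb C^{n\times n}$ be a $GSDD_1^+$ matrix and let $0<\varepsilon<\varepsilon_0$. Then*

$$\|M^{-1}\|_\infty\leqslant\frac{\|d\|_\infty}{\min_t w_t}=\frac{\max\Big\{1,\ \max\limits_{i\in N_2}\Big(\frac{pR_i(M)}{|m_{ii}|}+\varepsilon\Big)\Big\}}{\min\Big\{\min\limits_{j\in N_1}G_j,\ \min\limits_{i\in N_2}Y_i\Big\}}.$$

*Proof.* Apply Lemma 1 with $B=M$ and $\theta=\min_t w_t$, which is positive by Theorem 1. □

**EXAMPLE 2.** In Example 1, $\|d\|_\infty=1$ and $\min_t w_t=\min\{\tfrac1{15}-5\varepsilon,\,8\varepsilon\}$ for all $\varepsilon\in(0,\tfrac1{75})$. The best choice is $\varepsilon=\tfrac1{195}$, which gives $\|M^{-1}\|_\infty\leqslant\tfrac{195}{8}$.

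## 4. Error bound for the LCP

For $M\in\mathbb R^{n\times n}$ and $z\in\mathbb R^n$, the LCP asks for $x\geqslant0$ with $Mx+z\geqslant0$ and $x^T(Mx+z)=0$. Suppose that $M$ is a P-matrix, that is, all its principal minors are positive. Then the solution $x^*$ exists and is unique, and Chen and Xiang [2] proved that every $x\in\mathbb R^n$ satisfies

$$\|x-x^*\|_\infty\leqslant\max_{\lambda\in[0,1]^n}\|(I-\Lambda+\Lambda M)^{-1}\|_\infty\,\|\min\{x,Mx+z\}\|_\infty, \tag{4}$$

where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and the minimum is taken componentwise.

The next theorem bounds the constant in (4). Its second inequality gives the bound of [7, Theorem 9]. Its first is the estimate of García-Esnaola and Peña [6] for our vector $d$, obtained here directly from Lemma 1.

**THEOREM 3.** *Let $M\in\mathbb R^{n\times n}$ be a $GSDD_1^+$ matrix with positive diagonal entries, and let $0<\varepsilon<\varepsilon_0$. For every $\lambda\in[0,1]^n$, the matrix $I-\Lambda+\Lambda M$ is nonsingular and*

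$$\|(I-\Lambda+\Lambda M)^{-1}\|_\infty\leqslant\frac{\|d\|_\infty}{\min_t\min\{w_t,d_t\}}\leqslant\max\left\{\frac{\|d\|_\infty}{\min_t w_t},\ \frac{\|d\|_\infty}{\min\Big\{1,\ \min\limits_{i\in N_2}\frac{pR_i(M)}{|m_{ii}|}\Big\}}\right\}.$$

*Proof.* Let $B=I-\Lambda+\Lambda M$. Since the diagonal of $M$ is positive, $\mu(B)=I-\Lambda+\Lambda\mu(M)$. Therefore

$$(\mu(B)d)_t=(1-\lambda_t)d_t+\lambda_tw_t\geqslant\min\{w_t,d_t\}>0,$$

and Lemma 1 gives nonsingularity and the first inequality.

The second follows from $d_j=1$ and $d_i>pu_i$, provided that $pu_i>0$. Now $R_i(M)\geqslant\alpha_i>0$, so $u_i>0$. If $p$ were $0$, every $\beta_i$ would vanish, which would force $k=0$ and $R_i(M)=0$. Hence $p>0$. □

The usual continuity argument shows that (4) applies to these matrices.

**COROLLARY 1.** *A real $GSDD_1^+$ matrix $M$ with positive diagonal entries is a P-matrix. In particular, $\det M>0$.*

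*Proof.* By Theorem 3, the real continuous function $\det(I-\Lambda+\Lambda M)$ has no zero on $[0,1]^n$. It equals $1$ at $\lambda=0$, so it is positive. Its values at the other vertices of the cube are the principal minors of $M$. □

**REMARK 2.** The determinant assertion in [7, Corollary 1] is printed for complex matrices, but it needs $M$ to be real. Indeed, $\begin{pmatrix}1&\mathrm i\\ 1/2&1\end{pmatrix}$ is a $GSDD_1^+$ matrix with positive diagonal entries, and its determinant is $1-\mathrm i/2$.

## Conclusions

The scaling theorem for $GSDD_1^+$ matrices follows from a sign check in one row and the identity $\mu(M)d=\beta+p\alpha+\varepsilon\gamma$. With Lemma 1, the same identity gives the inverse bound and, for real matrices with positive diagonal entries, the LCP error bound. Other nonnegative weights satisfying (1) need no new proof of the scaling theorem.
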